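# Adaptive hypercube fits that dominate least squares: Stein multiple shrinkage in unbalanced Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear model; Multiple shrinkage; Minimax estimator; Oracle inequality; Penalized least squares; Mean arrays

**Abstract**

In a balanced Gaussian layout, Stein's multiple shrinkage estimator never has larger risk than least squares, and it nearly attains the risk of the best blockwise linear shrinkage. Both finite-sample properties are extended here to every full-rank Gaussian linear model with $p\ge3$ regressors, any $s$ quadratic penalties, and any given positive definite quadratic loss. The error variance is either known or estimated on at least three degrees of freedom. The new estimator strictly dominates least squares. For known variance and normalized loss, its risk exceeds that of the best penalized fit by $O(\sigma^2s\log p)$, uniformly over designs and means. This order is optimal, even for hypercube estimators, along sequences with $s$ even and $s\le\sqrt p$. For hypercube estimators with well-conditioned design and loss, it improves to Stein's $O(\sigma^2s)$. The results rest on a general theorem. Any estimator that adapts to a class of symmetric linear smoothers with eigenvalues in $[0,1]$, with moment bounds on the positive part of its excess loss, can be made to dominate least squares at a cost in risk of the same order, plus $O(\sigma^2)$.

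## 1. Introduction

Suppose that the observations follow the Gaussian linear model

$$y=X\beta+e,\qquad e\sim N(0,\sigma^2I_n), \tag{1.1}$$

where $X$ is a known $n\times p$ matrix of rank $p\ge3$. Throughout, either $\sigma^2$ is unknown and $\nu=n-p\ge3$, or $\sigma^2$ is known, in which case $\nu=\infty$ by convention. The task is to estimate $\eta=X\beta$.

Positive semidefinite matrices $W_1,\dots,W_s$ define the *penalized least squares estimators*

$$\hat\eta(w)=X\Big(X'X+\sum_{k=1}^sw_kW_k\Big)^{-1}X'y,\qquad w\in[0,\infty)^s. \tag{1.2}$$

Suppose that the $W_k$ are mutually orthogonal projections $P_k$ that sum to $I_p$. The closure of (1.2) then consists of the *hypercube estimators* of Beran (2014),

$$\hat\eta_H(d)=XV(VX'XV+I_p-V^2)^{-1}VX'y,\qquad V=\sum_{k=1}^sd_kP_k,\quad d\in[0,1]^s. \tag{1.3}$$

When $X'X$ is a multiple of $I_p$, these estimators shrink $s$ orthogonal components of the least squares fit separately. Stein (1966) applied James–Stein shrinkage to each component. The resulting estimator has two exact properties. Its risk never exceeds that of least squares, and, for known variance, its risk is within $2s\sigma^2$ of the best in (1.3).

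Beran (2014) took up the problem of extending Stein's method to unbalanced designs. He showed that minimizing estimated risk over $d$ comes within $o(p)$ of the best risk when $s$ is fixed and $|\eta|^2=O(p)$. That estimator need not dominate least squares, as Example 1 below shows. This paper obtains both of Stein's properties. The main points are these.

- *Adaptation implies domination.* Consider any class of symmetric linear smoothers with eigenvalues in $[0,1]$ that includes least squares. Suppose that, relative to each member, the positive part of some estimator's excess loss has root mean square at most $r\sigma^2$ at every parameter value. Theorem 1 constructs another estimator that strictly dominates least squares and has risk within $C(1+r)\sigma^2$ of the best in the class. The constant $C$ is absolute. The smoothers need not commute, and the initial estimator need not be continuous.

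- *Multiple shrinkage for every design.* Theorem 2 gives an estimator $\tilde\eta$ such that, for every $\eta$ and $\sigma^2$,
$$\mathrm E|\tilde\eta-\eta|^2<p\sigma^2,\qquad \mathrm E|\tilde\eta-\eta|^2\le\inf_w\mathrm E|\hat\eta(w)-\eta|^2+C\sigma^2\{s\log(2p)+p/\nu\}. \tag{1.4}$$
For the class (1.3), the $p$ inside the logarithm may be replaced by the condition number of $X'X$. Each positive definite quadratic loss admits a corresponding estimator.

- *The logarithm is needed.* Theorem 3 exhibits designs in which every estimator, dominating or not, exceeds the best hypercube risk somewhere by order $\sigma^2s\log(p/s)$. There $s$ is even and $p/s$ is a large integer.

- *Earlier work on domination.* Li and Hwang (1984) shrank least squares toward one linear smoother. Berger (1976, 1982) and Tan (2015) treated unequal variances. Tan's minimax estimator nearly attains the Bayes risk over a scale family of normal priors, but its shrinkage direction must be fixed in advance. George (1986) and Bhagwat et al. (2026) combined prespecified shrinkage targets through mixtures of marginal densities. Hansen (2014) proved domination, in asymptotic risk, for averages over nested groups of regressors.

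- *Earlier work on adaptation.* Kneip (1994), Beran and Dümbgen (1998), Dai et al. (2014), Bellec (2018), and Bellec and Yang (2020) proved oracle inequalities for classes of linear estimators. These inequalities have positive remainders and do not yield domination. For unbalanced layouts, Xie et al. (2012) and Brown et al. (2018) proved asymptotic optimality of estimators tuned by estimated risk. Tan (2015) found the first of these to be non-minimax in general. The second result restricts the growth of the imbalance.

- *Scope.* Unlike Beran's asymptotic theory, the present results require Gaussian errors. The new estimator is not itself of the form (1.3), the constants are large, and computational efficiency is not claimed.

## 2. Risk and gain in canonical form

Let $N=X'X$, $U=XN^{-1/2}$, $z=U'y$, and $\xi=U'\eta$. Then $\varepsilon=z-\xi$ has the $N(0,\sigma^2I_p)$ distribution, and $z$ is the least squares estimator of $\xi$. Set

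$$\hat\sigma^2=|y-Uz|^2/(\nu+2), \tag{2.1}$$

or $\hat\sigma^2=\sigma^2$ if the variance is known. This statistic is independent of $z$.

A *smoother* is a symmetric $p\times p$ matrix with eigenvalues in $[0,1]$. Estimator (1.2) equals $US(w)z$ for the smoother

$$S(w)=N^{1/2}\Big(N+\sum_kw_kW_k\Big)^{-1}N^{1/2}. \tag{2.2}$$

Fix a positive definite matrix $Q$ with largest eigenvalue 1, and write $|x|_Q^2=x'Qx$. The *risk* of an estimator $\hat\xi$ is $R(\hat\xi)=\mathrm E|\hat\xi-\xi|_Q^2$. The choice $Q=I_p$ gives the risk in (1.4). Operator and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$. The letter $C$ denotes absolute constants.

The *gain* from subtracting a vector $v$ from $z$ is

$$\ell(v)=|\varepsilon|_Q^2-|z-v-\xi|_Q^2=2\varepsilon'Qv-|v|_Q^2. \tag{2.3}$$

It is concave in $v$. For a smoother $S$, put $B_S=I_p-S$ and $a_S=\frac12\mathrm{tr}[Q(I_p-S^2)]$. When $\sigma=1$,

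$$\mathrm E\,\ell(B_Sz)=2a_S-|B_S\xi|_Q^2. \tag{2.4}$$

Because $B_S^2\preceq B_S\preceq I_p-S^2$,

$$0\le\mathrm{tr}(QB_S^2)\le\mathrm{tr}(QB_S)\le2a_S\le p. \tag{2.5}$$

**Example 1.** Minimizing estimated risk can fail to dominate least squares in every dimension. Take $Q=I_p$, known $\sigma=1$, and $s=1$, in a one-way layout with replication numbers $n_1=1$ and $n_2=\dots=n_p=T$. The hypercube fits multiply $z_i$ by $1-b_i$, where $b_i=w/(n_i+w)$ and $w\in[0,\infty]$. Up to terms free of $w$, the estimated risk is $\sum_i(b_iz_i-1/z_i)^2$.

Fix $\xi_1$ and $\varepsilon$, put $\xi_i=\sqrt T$ for $i\ge2$, and let $T\to\infty$. For each finite $w$, the summands with $i\ge2$ tend to zero. At the minimizer, therefore, $b_1\to\min(1,z_1^{-2})$ and $b_iz_i\to0$ for $i\ge2$. By Fatou's lemma, the lower limit of the risk is at least

$$p-1+\mathrm E\{(1-z_1^{-2})_+z_1-\xi_1\}^2.$$

This exceeds $p$ for some $\xi_1$, because $z_1$ is admissible in one dimension and the loss is strictly convex.

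## 3. Adaptation implies domination

For an estimator $\hat\xi$ and a smoother $S$, define the *excess loss*

$$\Delta(S)=|\hat\xi-\xi|_Q^2-|Sz-\xi|_Q^2.$$

**Theorem 1.** *In model (1.1), let $\mathcal F$ be any class of smoothers. Suppose that an estimator $\hat\xi$ and nonnegative numbers $r_0$ and $r(S)$ satisfy, at every parameter value,*

$$\mathrm E[\Delta(I_p)_+^2]\le r_0^2\sigma^4,\qquad \mathrm E[\Delta(S)_+]\le r(S)\sigma^2\quad(S\in\mathcal F). \tag{3.1}$$

*Then there is an estimator $\tilde\xi$ such that, at every parameter value,*

$$R(\tilde\xi)<\sigma^2\mathrm{tr}(Q)=R(z) \tag{3.2}$$

*and*

$$R(\tilde\xi)\le\inf_{S\in\mathcal F}\{R(Sz)+2r(S)\sigma^2\}+C(1+r_0)\sigma^2. \tag{3.3}$$

The proof occupies the rest of this section. The bias of $\hat\xi$ satisfies a differential inequality. Because the candidates are linear, this inequality can be rescaled. Patching the rescaled biases together produces a shrinkage field, whose gain pays for the excess loss of $\hat\xi$ over least squares.

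Let $K=K_0(1+r_0)$, where the absolute constant $K_0\ge2000$ is chosen in Section 3.3. Let

$$\mathcal F_K=\{S\in\mathcal F:\ a_S\ge\max(K,r(S))\}.$$

By (2.4), a smoother outside $\mathcal F_K$ improves the risk of $z$ by less than $2\max(K,r(S))\sigma^2$. If $\mathcal F_K$ is empty, then (3.2) implies (3.3). In that case take the estimator $z-(p-2)\hat\sigma^2Q^{-1}z/(z'Q^{-1}z)$ of Berger's (1976) form, which satisfies (3.2) by Stein's identity.

Assume from now on that $\mathcal F_K$ is not empty, and define

$$\rho(x)=\inf_{S\in\mathcal F_K}|B_Sx|_Q/a_S. \tag{3.4}$$

This function is positively homogeneous of degree one and is Lipschitz with constant $1/K$.

### 3.1. The bias of an adaptive estimator

If $\sigma$ is known, choose units in which it equals 1. Let $g=z-\hat\xi$, and let $\gamma(x)$ be the expectation of $g$ when $\xi=x$ and $\sigma=1$. By (3.1), the risk of $\hat\xi$ is then at most $p+r_0$, so $\mathrm E|g|^2$ is bounded in $x$. Differentiating the Gaussian density shows that $\gamma$ is smooth, with Jacobian $\mathrm E(g\varepsilon')$. Both $\gamma$ and its Jacobian are bounded.

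For a vector field $f$, write

$$\mathcal Gf=2\,\mathrm{div}(Qf)-|f|_Q^2.$$

Jensen's inequality gives $\mathcal G\gamma(x)\ge\mathrm E\,\ell(g)$. This is a form of the information inequality, used for admissibility by Hodges and Lehmann (1951). Since $\Delta(S)=\ell(B_Sz)-\ell(g)$, it follows from (2.4) and (3.1) that

$$\mathcal G\gamma(x)\ge-r_0,\qquad \mathcal G\gamma(x)\ge a_S-|B_Sx|_Q^2\quad(S\in\mathcal F_K). \tag{3.5}$$

For each integer $j$, let $\lambda_j=2^j$ and define

$$\gamma_j(x)=\lambda_j\gamma(\lambda_jx),\qquad h_j(x)=\sup_{S\in\mathcal F_K}\{\lambda_j\sqrt{a_S}-\lambda_j^2|B_Sx|_Q\}. \tag{3.6}$$

The function $h_j$ is Lipschitz with constant $\lambda_j^2$. Also, $\mathcal G\gamma_j(x)=\lambda_j^2(\mathcal G\gamma)(\lambda_jx)$. Because $b^2-c^2\ge(b-c)^2$ for $b\ge c\ge0$, inequality (3.5) gives

$$\mathcal G\gamma_j\ge h_j^2\quad\text{wherever }h_j>0. \tag{3.7}$$

### 3.2. A shrinkage field

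**Lemma 1.** *The set $\{\rho=0\}$ has Lebesgue measure zero. On its complement there is a locally Lipschitz vector field $u$, with Jacobian $\nabla u$, such that $\rho|u|$ and $\rho^2\|\nabla u\|$ are essentially bounded and*

$$2\,\mathrm{div}(Qu)\ge2|u|_Q^2+\frac1{400\rho^2}\quad\text{almost everywhere.} \tag{3.8}$$

**Proof.** If $\rho(x)=0$, then $\inf_{\mathcal F_K}|B_Sx|_Q=0$, because $a_S\le p$. Hence (3.5) implies

$$2\lambda_j^{-2}\mathrm{div}(Q\gamma_j)\ge(K+r_0)1_{\{\rho=0\}}-r_0.$$

As $j\to\infty$, the fields $\lambda_j^{-2}\gamma_j$ tend to zero uniformly, so the left side tends to zero as a distribution. The right side is therefore nonpositive almost everywhere. This proves the first assertion.

Now work on the open set $\{\rho>0\}$, and let $H=\sup_jh_j$. For $b>0$, the function $\lambda\sqrt a-\lambda^2b$ has maximum $a/(4b)$. Some $\lambda_j$ lies between $2/3$ and $4/3$ times the maximizer, and it attains at least $8/9$ of the maximum. Thus

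$$\frac2{9\rho}\le H\le\frac1{4\rho}. \tag{3.9}$$

If $h_j(x)>0$, then $\lambda_j<\sqrt{a_S}/|B_Sx|_Q\le1/(\sqrt{a_S}\,\rho)$ for some $S\in\mathcal F_K$. In addition, $h_j\le\lambda_j\sqrt p$. Consequently

$$h_j\ge H/2\quad\text{implies}\quad\frac1{9\sqrt p\,\rho}\le\lambda_j\le\frac1{\sqrt K\rho}. \tag{3.10}$$

Locally, only finitely many indices qualify. In particular, $H$ is attained and is locally Lipschitz.

Define

$$\theta_j=\frac\pi2\Big(\frac{2h_j}H-1\Big)_+,\qquad\Pi_j=\prod_{i>j}\cos\theta_i,\qquad\chi_j=\Pi_j\sin\theta_j. \tag{3.11}$$

At each point, some $\theta_j$ equals $\pi/2$. Hence, locally, $\Pi_j\equiv1$ for large $j$ and $\Pi_j\equiv0$ for sufficiently negative $j$. The identities

$$\chi_j^2+\Pi_{j-1}^2=\Pi_j^2,\qquad|\nabla\chi_j|^2+|\nabla\Pi_{j-1}|^2=|\nabla\Pi_j|^2+\Pi_j^2|\nabla\theta_j|^2$$

telescope to give $\sum_j\chi_j^2=1$ and $\sum_j|\nabla\chi_j|^2=\sum_j\Pi_j^2|\nabla\theta_j|^2$ almost everywhere.

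On the open set $\{\Pi_j>0\}$, no index above $j$ attains $H$. There $H=\sup_{i\le j}h_i$, which is Lipschitz with constant $\lambda_j^2$. Almost everywhere on this set, $\nabla\theta_j$ vanishes if $h_j\le H/2$, and otherwise

$$|\nabla\theta_j|\le2\pi\lambda_j^2/H\le9\pi\rho\lambda_j^2.$$

Summing a geometric series over the range (3.10) yields

$$\sum_j|\nabla\chi_j|^2\le\frac{16}{15}\cdot\frac{81\pi^2}{K^2\rho^2}\le\frac{900}{K^2\rho^2}. \tag{3.12}$$

Set

$$u=\frac14\sum_j\chi_j^2\gamma_j. \tag{3.13}$$

The boundedness assertions follow from (3.10), (3.12), and the boundedness of $\gamma$ and its Jacobian. Using $bc\le b^2/8+2c^2$,

$$\begin{aligned}
2\,\mathrm{div}(Qu)&=\frac14\sum_j\chi_j^2(\mathcal G\gamma_j+|\gamma_j|_Q^2)+\sum_j\chi_j(\nabla\chi_j)'Q\gamma_j\\
&\ge\frac14\sum_j\chi_j^2\mathcal G\gamma_j+\frac18\sum_j\chi_j^2|\gamma_j|_Q^2-2\sum_j|\nabla\chi_j|^2.
\end{aligned}$$

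Where $\chi_j\ne0$, (3.7) and (3.9) give $\mathcal G\gamma_j\ge1/(81\rho^2)$. By convexity, the middle term is at least $2|u|_Q^2$. Finally, $1/324-1800/K^2\ge1/400$ for $K\ge2000$. □

The last calculation is a version of the localization formula for Schrödinger operators (Cycon et al., 1987, Chapter 3). The ordering of the factors in (3.11) keeps the number of scales, and hence the dimension, out of (3.12).

### 3.3. The dominating estimator

Define

$$\tilde\xi=\alpha\hat\xi+(1-\alpha)\{z-\hat\sigma^2u(z)\},\qquad\alpha=\frac{\hat\sigma^2}{\hat\sigma^2+K\rho(z)^2}, \tag{3.14}$$

with $u=0$ on $\{\rho=0\}$.

**Proof of Theorem 1.** Since $\rho$ is homogeneous, the field $x\mapsto\sigma u(\sigma x)$ also has the properties in Lemma 1. The argument below uses only these properties and (3.1). After dividing the data by $\sigma$, it therefore suffices to treat $\sigma=1$. Write $\tau=\hat\sigma^2$ and $\bar\alpha=1-\alpha$. By (2.1),

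$$\mathrm E\tau=\mathrm E\tau^2\in[3/5,1],\qquad\mathrm E\tau^{-1}\le5. \tag{3.15}$$

Concavity of $\ell$ gives

$$R(z)-R(\tilde\xi)\ge\mathrm E[\alpha\ell(g)]+\mathrm E[\bar\alpha\ell(\tau u)]. \tag{3.16}$$

*The gain from the shrinkage field.* Hold $\tau$ fixed. Then

$$\bar\alpha\tau=K\rho^2\alpha,\qquad|\nabla\log\bar\alpha|\le2/(K\rho).$$

By Lemma 1, the field $f=\bar\alpha\tau u$ is $O(\rho)$, and its Jacobian on $\{\rho>0\}$ is bounded uniformly in $\tau$. So $f$ is Lipschitz on all of $\mathbb R^p$. Stein's (1981) identity gives

$$\mathrm E[\bar\alpha\ell(\tau u)]=\mathrm E[2\,\mathrm{div}(Qf)-\bar\alpha\tau^2|u|_Q^2].$$

By (3.8), almost everywhere,

$$2\,\mathrm{div}(Qf)\ge\bar\alpha\tau\Big\{2|u|_Q^2+\frac1{400\rho^2}-\frac{4|u|_Q}{K\rho}\Big\}\ge\bar\alpha\tau|u|_Q^2+\frac{K\alpha}{500}.$$

For fixed $z$, the weight $\bar\alpha=\bar\alpha(\tau)$ decreases in $\tau$. Hence $\{\bar\alpha(\tau)-\bar\alpha(1)\}(\tau-\tau^2)\ge0$, and (3.15) shows that $\mathrm E[\bar\alpha(\tau-\tau^2)\mid z]\ge0$. Thus (3.16) becomes

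$$R(z)-R(\tilde\xi)\ge\mathrm E[\alpha\ell(g)]+\frac K{500}\mathrm E\alpha. \tag{3.17}$$

*Domination.* The variable $Y=\sqrt K\rho(z)$ is a 1-Lipschitz function of $z$. Let $\mu=\mathrm EY$ and $Z=2\{1+(Y-\mu)^2\}$. Gaussian concentration gives $\mathrm EZ^2\le C$. The ratio $(1+Y^2)/(1+\mu^2)$ lies between $Z^{-1}$ and $Z$. Since $\alpha=(1+Y^2/\tau)^{-1}$,

$$\frac{\min(1,\tau)}Z\le(1+\mu^2)\alpha\le\max(1,\tau)Z.$$

Here $\tau$ and $Z$ are independent, $\mathrm E\max(1,\tau)^2\le2$, and $\mathrm E\min(1,\tau)\ge\mathrm E(\tau-\tau^2/4)\ge9/20$. Therefore

$$(\mathrm E\alpha^2)^{1/2}\le C_1\mathrm E\alpha$$

for an absolute constant $C_1$ that does not depend on $K$.

Since $\ell(g)=-\Delta(I_p)$, condition (3.1) and the Cauchy–Schwarz inequality give $\mathrm E[\alpha\ell(g)]\ge-C_1r_0\mathrm E\alpha$. Choose $K_0=\max(2000,1000C_1)$. The right side of (3.17) is then at least $K\mathrm E\alpha/1000>0$. This proves (3.2).

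*The oracle bound.* Fix $S\in\mathcal F$, and write $a=a_S$, $B=B_S$, and $G=2a-|B\xi|_Q^2$. If $G\le2\max(K,r(S))$, then (3.2) gives

$$R(\tilde\xi)\le R(Sz)+2r(S)+2K.$$

Otherwise, $S\in\mathcal F_K$ and $|B\xi|_Q^2\le2a$. By (3.17) and (3.1),

$$R(z)-R(\tilde\xi)\ge\mathrm E[\alpha\ell(Bz)]-r(S)=G-r(S)-\mathrm E[\bar\alpha\ell(Bz)]. \tag{3.18}$$

To bound the last term, note that $\bar\alpha\le K|Bz|_Q^2/(a^2\tau)$ and $\ell(Bz)\le2|\varepsilon'QBz|$. By (2.5), $\mathrm E|Bz|_Q^2\le4a$, and Gaussianity then gives $\mathrm E|Bz|_Q^4\le48a^2$. The variable $\varepsilon'QBz$ has mean in $[0,2a]$ and variance at most

$$2\|QB\|_F^2+|QB\xi|^2\le6a\le a^2.$$

Its second moment is thus at most $5a^2$. Hence

$$\mathrm E[\bar\alpha\ell(Bz)]\le2K\sqrt{240}\,\mathrm E\tau^{-1}\le155K.$$

In both cases $R(\tilde\xi)\le R(Sz)+2r(S)+155K$, which proves (3.3). □

**Remarks.** Condition (3.1) is stronger than a bound on excess risk, because it involves positive parts. Whether a bound on excess risk alone suffices for Theorem 1 is not settled here.

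Oracle inequalities with exponential tails do imply (3.1). For instance, let $\sigma$ be known and $Q=I_p$. Let $\mathcal F$ be a finite family of commuting, totally ordered smoothers that contains $I_p$. Bellec and Yang (2020, Lemmas 5.1 and 5.6 of the arXiv version) give an estimator with $\mathrm P\{\Delta(S)>C\sigma^2x\}\le Ce^{-x}$ for all $S\in\mathcal F$ and $x\ge1$. By Theorem 1, one estimator then dominates least squares and comes within $C\sigma^2$ of the best ridge fit on any given finite grid of penalty weights.

## 4. Adaptation over several penalties

This section verifies (3.1) for the classes (1.2) and (1.3), and then shows that the resulting design-free order cannot be improved.

### 4.1. An adaptive estimator

Let $\mathcal F$ be a closed class of smoothers that contains $I_p$. Let $\hat\mu$ maximize

$$\int\Big\{2\hat\sigma^2\mathrm{tr}(QB_S)-\frac12|B_Sz|_Q^2\Big\}d\mu(S)-\frac12\Big|\int B_Sz\,d\mu(S)\Big|_Q^2 \tag{4.1}$$

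over probability measures $\mu$ on $\mathcal F$, and set $\hat\xi=\int Sz\,d\hat\mu(S)$. A maximizer exists by compactness. By strict concavity of the last term in the mean vector, $\hat\xi$ is unique and depends continuously on the data.

This is the aggregation procedure of Dai et al. (2014) and Bellec (2018). The next proof follows the scheme of Bellec and Yang (2020), with a covering condition in place of their ordering condition.

For a symmetric matrix $D$, let $\|D\|_\xi^2=\mathrm{tr}(D'QD)+|D\xi|_Q^2$, and use the same formula for nonsymmetric $D$. Call $D$ and $\tilde D$ *$(\delta,T)$-close* if

$$\|D-\tilde D\|\le\delta\quad\text{and}\quad\|D-\tilde D\|_\xi\le\delta T.$$

**Lemma 2.** *Let $A\ge2$ and $s\ge1$. Suppose that, for all $\xi\in\mathbb R^p$, $S_0\in\mathcal F$, $T\ge1$, and $\delta\in(0,1]$, the set*

$$\mathcal D_T=\{S-S_0:\ S\in\mathcal F,\ \|S-S_0\|_\xi\le T\}$$

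*is covered by at most $(A/\delta)^s$ sets, in each of which all pairs are $(\delta,T)$-close. Then $\hat\xi$ satisfies (3.1) with $r_0=r(S)=C(s\log A+p/\nu)$.*

**Proof.** By scale equivariance, take $\sigma=1$. Fix $S_0\in\mathcal F$, and write $D=S-S_0$ and $g=z-\hat\xi$. The derivative of (4.1) at $\hat\mu$, in the direction of the point mass at $S_0$, is nonpositive. Rearranged, this says

$$|B_{S_0}z|_Q^2-|g|_Q^2\ge\int\Big\{2\hat\sigma^2\mathrm{tr}(QD)+\frac12|Dz|_Q^2\Big\}d\hat\mu.$$

Since $B_{S_0}z-g=\int Dz\,d\hat\mu$, it follows from (2.3) that

$$\Delta(S_0)\le\sup_D\Big\{2\varepsilon'QDz-2\hat\sigma^2\mathrm{tr}(QD)-\frac12|Dz|_Q^2\Big\}.$$

Let $Y_D$ be $2\varepsilon'QDz-\frac12|Dz|_Q^2$ minus its expectation. Because $|\mathrm{tr}(QD)|\le\sqrt p\,\|D\|_\xi$,

$$\Delta(S_0)\le\sup_D\Big\{Y_D-\frac14\|D\|_\xi^2\Big\}+4p(\hat\sigma^2-1)^2. \tag{4.2}$$

The last term has $L_2$ norm at most $Cp/\nu$.

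Let $D,\tilde D\in\mathcal D_T$ be $(\delta,T)$-close, and put $E=D-\tilde D$ and $F=D+\tilde D$. Then $Y_D-Y_{\tilde D}=\varepsilon'M\varepsilon-\mathrm{tr}(M)+b'\varepsilon$, where

$$M=(2I_p-F/2)QE,\qquad b=M\xi-EQF\xi/2.$$

A difference of two smoothers has operator norm at most 1. Hence $\|M\|\le3\delta$, $\|M\|_F\le3\delta T$, and $|b|\le4\delta T$. The centered quadratic form exceeds $2\|M\|_F\sqrt x+2\|M\|x$ with probability at most $e^{-x}$ (Boucheron et al., 2013, Example 2.12). With the normal tail bound, this gives

$$\mathrm P\{Y_D-Y_{\tilde D}>C\delta(T\sqrt x+x)\}\le2e^{-x}. \tag{4.3}$$

For each $j\ge1$, take a cover of $\mathcal D_T$ with $\delta=2^{-j}$, and choose a representative in $\mathcal D_T$ from each set that meets it. At level 0, use the single representative $0$. Consecutive representatives of any $D$ are $(3\cdot2^{-j},T)$-close, and level $j$ has at most $(2^jA)^{2s}$ such pairs. Apply (4.3) to all these pairs, with $x+j+2s\log(2^jA)$ in place of $x$, and sum over $j$. With $h=s\log A$, the result is

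$$\mathrm P\Big\{\sup_{\mathcal D_T}Y_D>C(T\sqrt{x+h}+x+h)\Big\}\le2e^{-x}. \tag{4.4}$$

Now use (4.4) with $T=2^k$ and $x+k$ in place of $x$, for every $k\ge0$. For $k\ge1$, the elements of $\mathcal D_{2^k}\setminus\mathcal D_{2^{k-1}}$ satisfy $\|D\|_\xi^2/4\ge4^k/16$. Moreover,

$$C(2^k\sqrt{x+k+h}+x+k+h)-4^k/16\le C'(x+h)$$

for an absolute constant $C'$. So the supremum in (4.2) is at most $C(x+h)$ with probability at least $1-4e^{-x}$. Integration bounds the $L_2$ norm of $\Delta(S_0)_+$ by $C(h+p/\nu)$. □

A finite class of $M\ge2$ smoothers satisfies the covering condition with $s=1$ and $A=M$. By Theorem 1, the usual aggregation remainder $C\sigma^2\log M$, plus $C\sigma^2p/\nu$, is therefore compatible with exact domination.

### 4.2. Penalized least squares and hypercube classes

Let $\kappa(\cdot)$ denote the condition number of a positive definite matrix.

**Theorem 2.** *In model (1.1), let $W_1,\dots,W_s$ be any positive semidefinite matrices. Let $\mathcal F$ be the closure of the class (2.2). There is an estimator $\tilde\xi$ such that, at every parameter value, $R(\tilde\xi)<R(z)$ and*

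$$R(\tilde\xi)\le\min_{S\in\mathcal F}R(Sz)+C\sigma^2\{s\log(2p)+p/\nu\}. \tag{4.5}$$

*For the hypercube class (1.3), the factor $\log(2p)$ may be replaced by $\log(2\min\{p,\kappa\})$, where $\kappa=\kappa(N)\kappa(Q)$.*

**Proof.** The class contains $S(0)=I_p$. By Theorem 1 and Lemma 2, it suffices to verify the covering condition with $A=308p^4$ in general, and with $A=12\kappa^5$ for the hypercube class.

*General penalties.* Any $k$ polynomials of degree at most $p$ in $s$ real variables realize at most $(22pk)^s$ sign vectors in $\{-1,0,1\}^k$. This follows from the bound $(8epk/s)^s$ for $k\ge s$, due to Warren (1968) in the form given by Goldberg and Jerrum (1995).

Put $D(w)=S(w)-S_0$, and consider those $w$ for which $\|D(w)\|_\xi\le2T$. The $p^2+p$ entries of $D(w)$ and $Q^{1/2}D(w)\xi/(2T)$ lie in $[-1,1]$. Each is a ratio of polynomials in $w$ of degree at most $p$, with the positive denominator $\det(N+\sum_kw_kW_k)$.

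Compare every entry with every multiple of $\delta/(3p)$ in $[-1,1]$. The outcomes are the signs of at most $14p^3/\delta$ polynomials of degree at most $p$. If two values of $w$ give the same signs, their entries differ by at most $\delta/(3p)$, so the corresponding matrices are $(\delta,T)$-close. There are at most $(308p^4/\delta)^s$ such sets of matrices, and their closures cover $\mathcal D_T$.

*Hypercube estimators.* Multiplying $N$ by a positive scalar leaves $\mathcal F$ unchanged. Assume, then, that $I_p\preceq N\preceq\kappa(N)I_p$, and put $J=N-I_p$. For $t\in\mathbb R^s$, let $\Gamma_t=\sum_kt_kP_k$. For $t\in[0,1]^s$, let $V=\Gamma_t^{1/2}$ and

$$M_t=(I_p+\Gamma_tJ)^{-1}=I_p-V(I_p+VJV)^{-1}VJ.$$

Both $\|M_t\|$ and $\|M_t^{-1}\|$ are at most $\kappa(N)$. The smoother of (1.3) with $d_k^2=t_k$ is $S_t=N^{1/2}M_t\Gamma_tN^{1/2}$. Since $M_t\Gamma_t=\Gamma_tM_t'$,

$$S_t-S_v=N^{1/2}M_t\Gamma_{t-v}M_v'N^{1/2},\qquad M_t-M_v=M_t\Gamma_{v-t}JM_v. \tag{4.6}$$

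Let the reference smoother have parameter $t_0$, and put $F=M_{t_0}'N^{1/2}$. Then

$$D_t=S_t-S_{t_0}=N^{1/2}M_t\Gamma_{t-t_0}F.$$

Define a norm on $\mathbb R^s$ by

$$|t|_*=\max\{|t|_\infty,\ \|\Gamma_tF\|_\xi/(\kappa T)\}.$$

For any matrices $M$ and $D$, one has $\|MD\|_\xi\le\kappa(Q)^{1/2}\|M\|\,\|D\|_\xi$. Hence $D_t\in\mathcal D_T$ implies $|t-t_0|_*\le1$. For $D_t,D_v\in\mathcal D_T$, write

$$D_t-D_v=N^{1/2}M_t\Gamma_{t-v}F+N^{1/2}(M_t-M_v)\Gamma_{v-t_0}F.$$

Together with (4.6), this gives

$$\|D_t-D_v\|_\xi\le2\kappa^5T|t-v|_*,\qquad\|D_t-D_v\|\le\kappa^3|t-v|_*.$$

The unit ball of any norm on $\mathbb R^s$ is covered by at most $(12\kappa^5/\delta)^s$ balls of radius $\delta/(4\kappa^5)$. These balls provide the required cover. □

### 4.3. The logarithm cannot be removed

**Theorem 3.** *Let $s$ be even, and let $p=sq\le n$ for an integer $q\ge16$. Let $Q=I_p$, and let $\sigma=1$ be known. There are a design $X$ and projections $P_1,\dots,P_s$ whose hypercube class $\mathcal F$ satisfies, for every estimator $\hat\xi$,*

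$$\sup_\xi\Big\{R(\hat\xi)-\min_{S\in\mathcal F}R(Sz)\Big\}\ge s\Big(\frac18\log q-1\Big). \tag{4.7}$$

**Proof.** First let $s=2$. Take an orthonormal basis $b_1,\dots,b_q,f_1,\dots,f_q$ of $\mathbb R^{2q}$, and numbers $T>1$ and $\omega>0$. Let $Y$ be the invertible matrix whose first $q$ columns are $T^{i/2}(b_i+\omega f_i)$ and whose last $q$ columns are $T^{-i/2}(b_i-\omega f_i)$. Let $P_1$ and $P_2$ project onto the first and last $q$ coordinates.

Take $X=U_0(Y')^{-1}$, where $U_0$ has orthonormal columns. The coordinates $U_0'y$ differ from $z$ by an orthogonal transformation. In these coordinates, the smoother (2.2) is

$$\{I_p+Y(w_1P_1+w_2P_2)Y'\}^{-1}.$$

Give the mean the prior distribution

$$\xi=\mu b_J+\sqrt{2q}\sum_iZ_if_i,\qquad\mu^2=\tfrac12\log q.$$

Here $J$ is uniform on $\{1,\dots,q\}$, the $Z_i$ are standard normal, and all are independent.

Given $J$, choose $w_1=T^{-J-1/2}$ and $w_2=T^{J-1/2}$. As $\omega\to0$, the smoother tends to the matrix that fixes each $f_i$ and multiplies $b_i$ by $(1+T^{i-J-1/2}+T^{J-i-1/2})^{-1}$. As $T\to\infty$, this matrix tends to the projection onto the span of $b_J,f_1,\dots,f_q$. So, for suitable $T$ and $\omega$, the prior mean of $\min_SR(Sz)$ is at most $q+3/2$.

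The Bayes risk for the coordinates along the $f_i$ is $2q^2/(1+2q)\ge q-1/2$. For the other coordinates it is $\mu^2(1-\mathrm E\sum_j\pi_j^2)$, where $\pi_j$ is the posterior probability that $J=j$. Let $\Lambda_j$ be the likelihood ratio of mean $\mu b_j$ to mean zero, and let $\mathrm E_0$ denote expectation under mean zero. Then

$$\mathrm E\sum_j\pi_j^2\le\mathrm E\max_j\pi_j=q^{-1}\mathrm E_0\max_j\Lambda_j\le q^{-1}(qe^{\mu^2})^{1/2}=q^{-1/4}\le\tfrac12.$$

The total Bayes risk is thus at least $q-\frac12+\frac14\log q$. Subtracting $q+3/2$ proves (4.7) for $s=2$. For general even $s$, take $s/2$ orthogonal copies of this construction with independent priors. □

For $s\le\sqrt p$ and large $p$, the bounds (4.5) and (4.7) have the same order. In the setting of Theorem 3, the requirement of dominating least squares then leaves the order of the worst-case excess risk unchanged.

## 5. Arrays of means and Stein multiple shrinkage

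Let $m$ be the vector of $p\ge3$ cell means in a complete layout with Gaussian errors, and let cell $i$ be observed $n_i\ge1$ times. This is model (1.1) with $\beta=m$ and $N=\mathrm{diag}(n_i)$. Let $P_1,\dots,P_s$ be the ANOVA projections, and write $\hat m_H(d)$ for the hypercube estimator of $m$. The vertices of $[0,1]^s$ give the ANOVA submodel fits. Put

$$\Psi=s\log\big(2\min\{p,\ n_{\max}/n_{\min}\}\big)+p/\nu.$$

**Corollary.** *Suppose that $\sigma^2$ is known or that $n-p\ge3$. There is an estimator $\tilde m$ such that, at every parameter value,*

$$\mathrm E|\tilde m-m|^2<\sigma^2\sum_{i=1}^p\frac1{n_i},\qquad\mathrm E|\tilde m-m|^2\le\min_d\mathrm E|\hat m_H(d)-m|^2+\frac{C\sigma^2\Psi}{n_{\min}}. \tag{5.1}$$

*Under the weighted loss $\sum_in_i(\hat m_i-m_i)^2$, there is likewise an estimator whose risk is below $p\sigma^2$ and exceeds the best hypercube risk by at most $C\sigma^2\Psi$.*

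**Proof.** Here $\xi=N^{1/2}m$. Apply Theorem 2 with $Q=n_{\min}N^{-1}$ for the first assertion, and with $Q=I_p$ for the second. In both cases $\kappa\le(n_{\max}/n_{\min})^2$. □

**Remarks.** Suppose that $n_{\max}/n_{\min}$ and $p/\nu$ are bounded. Then $\Psi$ has order $s$, as in Stein's balanced theory, however many cells there are and however large the means may be. Arbitrary imbalance costs at most a factor of order $\log p$ in the oracle bound. Domination of the cell averages remains exact in every case.

## References

Bellec, P.C., 2018. Optimal bounds for aggregation of affine estimators. Annals of Statistics 46, 30–59.

Bellec, P.C., Yang, D., 2020. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. In: Proceedings of the 37th International Conference on Machine Learning. arXiv:1905.12517.

Beran, R., 2014. Hypercube estimators: penalized least squares, submodel selection, and numerical stability. Computational Statistics and Data Analysis 71, 654–666.

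Beran, R., Dümbgen, L., 1998. Modulation of estimators and confidence sets. Annals of Statistics 26, 1826–1856.

Berger, J.O., 1976. Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. Annals of Statistics 4, 223–226.

Berger, J.O., 1982. Selecting a minimax estimator of a multivariate normal mean. Annals of Statistics 10, 81–92.

Bhagwat, P., Strawderman, W.E., George, E.I., 2026. Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

Brown, L.D., Mukherjee, G., Weinstein, A., 2018. Empirical Bayes estimates for a two-way cross-classified model. Annals of Statistics 46, 1693–1720.

Cycon, H.L., Froese, R.G., Kirsch, W., Simon, B., 1987. Schrödinger Operators. Springer.

Dai, D., Rigollet, P., Xia, L., Zhang, T., 2014. Aggregation of affine estimators. Electronic Journal of Statistics 8, 302–327.

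George, E.I., 1986. Minimax multiple shrinkage estimation. Annals of Statistics 14, 188–205.

Goldberg, P.W., Jerrum, M.R., 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 131–148.

Hansen, B.E., 2014. Model averaging, asymptotic risk, and regressor groups. Quantitative Economics 5, 495–530.

Hodges, J.L., Lehmann, E.L., 1951. Some applications of the Cramér–Rao inequality. In: Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, pp. 13–22.

Kneip, A., 1994. Ordered linear smoothers. Annals of Statistics 22, 835–866.

Li, K.-C., Hwang, J.T., 1984. The data-smoothing aspect of Stein estimates. Annals of Statistics 12, 887–897.

Stein, C., 1966. An approach to the recovery of inter-block information in balanced incomplete block designs. In: David, F.N. (Ed.), Festschrift for Jerzy Neyman. Wiley, pp. 351–364.

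Stein, C., 1981. Estimation of the mean of a multivariate normal distribution. Annals of Statistics 9, 1135–1151.

Tan, Z., 2015. Improved minimax estimation of a multivariate normal mean under heteroscedasticity. Bernoulli 21, 574–603.

Warren, H.E., 1968. Lower bounds for approximation by nonlinear manifolds. Transactions of the American Mathematical Society 133, 167–178.

Xie, X., Kou, S.C., Brown, L.D., 2012. SURE estimates for a heteroscedastic hierarchical model. Journal of the American Statistical Association 107, 1465–1479.
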